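# Identification of Peer Effects in Logit Panels: Rational Coefficients and Superexponentially Small Identified Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study peer effects that operate through unobserved individual heterogeneity when each individual makes $n$ conditionally independent logit choices per period. The researcher places no restriction on the distribution of individual and group effects. We fix a mobility pattern which has rational network weights and satisfies a rank condition, and suppose that the true effects have a density. The peer effect is then point identified for some finite $n$ if and only if it is a rational number. If the density also has a finite mean and a Gaussian lower bound, then for almost every value of the peer effect the identified set has diameter $\exp(-n^{1+1/\kappa+o(1)})$, where $\kappa$ is an integer computed from the pattern. For the linear-in-means network $\kappa=1$, and the logarithm of the diameter has exact order $-n^2$. Given $S$ independent draws of the pattern, $n$ of order $(\log S)^{\kappa/(\kappa+1)}$ allows estimation at rate $S^{-1/2+o(1)}$ at almost every value.

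**Key words:** Peer effects, panel data, logit, partial identification, Diophantine approximation

## 1. Introduction

This paper asks what mobility between groups reveals about peer effects when outcomes are binary choices. Miraldo, Propper and Rose (2021), henceforth MPR, study a continuous outcome whose mean is the sum of an individual effect, a group effect and $\rho$ times the average individual effect of one's peers. They propose a rank condition on the mobility pattern for identification of $\rho$. The outcome in their application is the share of a surgeon's operations performed by keyhole. This is an average of binary choices, and its mean is below 1% in the first year, so it is natural to place their index inside a logit. We do so, and call the number $n$ of choices per individual and period the *caseload*.

Logit models usually allow fixed effects to be conditioned out. Here $\rho$ multiplies the fixed effects, and identification turns out to depend on its arithmetic. Consider a fixed pattern with rational network weights which satisfies the rank condition, and suppose that the fixed effects have a density. We show that some finite caseload point identifies $\rho$ if and only if $\rho$ is rational. In the leading example of MPR, a caseload of 10 point identifies $\rho=0.5$, whereas a caseload of 250 does not point identify $\rho=0.51$.

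Point identification therefore fails at almost every value. Our main results measure the failure, and find that it vanishes faster than exponentially in $n$. The rate depends on an integer $\kappa$, which we call the *order* of the pattern. Under the rank condition the linear-in-means network has order one, and so do all three networks in the application of MPR. For patterns of order one, the identified set has diameter at most $e^{-cn^2}$ for large $n$, whatever the value of $\rho$. If the density has a finite mean and a Gaussian lower bound, this is sharp up to the constant $c$ at almost every $\rho$. Under the same conditions the exponent for a general pattern is $1+1/\kappa$, and every positive integer $\kappa$ occurs.

It follows that, asymptotically, very small caseloads are enough for estimation. With $S$ independent draws of a pattern of order one, a caseload of order $\sqrt{\log S}$ gives an error of $S^{-1/2+o(1)}$ at almost every $\rho$.

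### 1.1. Related Literature

Linear panel models with peer effects in unobservables are studied by Mas and Moretti (2009), Arcidiacono et al. (2012), Cornelissen et al. (2017), Braun and Verdier (2023) and MPR. We take the index and the sampling framework from MPR.

Conditioning on sufficient statistics in logit panels goes back to Rasch (1960) and Chamberlain (1980). The closest work is Dano, Honoré and Weidner (2025), who allow a general *known* design matrix for the fixed effects. They show that a differencing vector for the linear model also serves the logit if its entries lie in $\{-1,0,1\}$. Likewise, Verhelst and Glas (1995) obtain a conditional likelihood in item response theory by fixing the loadings at known integers. Our design matrix depends on the unknown parameter, and at irrational values functional differencing (Bonhomme, 2012) yields no informative moment equality. Our proof that point identification then fails follows the linear independence argument of Chamberlain (2010); see also Bonhomme, Dano and Graham (2023). Our bounds come from moment inequalities, whose relevance to logit panels is shown by Dobronyi, Gu and Kim (2021).

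Honoré and Tamer (2006) find numerically that identified sets in nonlinear panels can be very small. Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) give conditions under which bounds on average effects shrink exponentially in the length of the panel. For common parameters, Dhaene and Weidner (2023) construct approximate moment conditions with a bias conjectured to be of any prescribed polynomial order. We obtain superexponential rates for a common parameter, together with matching lower bounds. We know of no earlier result of this kind.

Our proofs are related to the study of polynomials on the curve $(e^z,e^{\rho z})$ by Coman and Poletsky (2010). Our lower bound for patterns of order one adapts their method of isolating one coefficient of an exponential sum. Their estimates compare a polynomial on the curve with its maximum on a bidisk. We need a polynomial which is small on one unbounded surface and much larger on every nearby one. We construct it by Poisson summation over a projected lattice, a device familiar from the theory of quasicrystals (Matei and Meyer, 2010).

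Section 2 sets out the model. Section 3 contains the results, two examples and an estimator. Section 4 concludes, and the Appendix contains the proofs.

### 1.2. Notation

We write $|\cdot|$ for the maximum norm, and $|\cdot|_1$ and $|\cdot|_2$ for the $\ell_1$ and Euclidean norms. The logistic function is $\Lambda(z)=e^z/(1+e^z)$. The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the pattern, the parameter space, the true parameters and any fixed $\varepsilon>0$. They never depend on $n$, on the sample size or on candidate parameters.

## 2. Model

There are $N$ individuals, $M$ groups and $T$ periods, and $K\le NT$ individual-periods are observed. A *mobility pattern* consists of three matrices with $K$ rows. The matrix $\mathbf J$ holds the $N$ individual indicators. Row $(i,t)$ of the $K\times N$ matrix $\mathbf G$ holds the weights that $i$ places on each individual in period $t$. The matrix $\mathbf D$ holds group, period or group-period indicators, so correlated effects may vary over time.

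We assume throughout that **the entries of $\mathbf G$ are rational**. This is true of the linear-in-means network, which averages over the group, and of the linear-in-others'-means network, which averages over its other members. It is also true of the persistent and social networks used by MPR.

Let $\mathbf x=(\alpha',\gamma')'\in\mathbb R^d$ collect the individual and correlated effects, and write $\mathbf X_b=[\mathbf J+b\mathbf G,\mathbf D]$. The index is

$$\eta=(\mathbf J+\rho\mathbf G)\alpha+\mathbf D\gamma=\mathbf X_\rho\mathbf x. \tag{2.1}$$

Given $\mathbf x$, the observed counts are independent, with

$$y_k\sim\text{Binomial}(n,\Lambda(\eta_k)),\qquad k=1,\dots,K. \tag{2.2}$$

In the application of MPR, $y_k$ would be the number of keyhole operations among $n$ eligible patients.

The peer effect $\rho$ lies in the interior of a known compact interval $\mathcal I$. The vector $\mathbf x$ has an unknown distribution $\mu$. We condition on the pattern, so $\mu$ can reflect any sorting on time-invariant heterogeneity. Our results use one of two conditions on the true $\mu$, neither of which the researcher imposes.

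**Assumption 1.** $\mu$ has a Lebesgue density.

**Assumption 2.** $\mu$ has a finite mean and a Lebesgue density which is at least $c\exp(-C|\mathbf x|^2)$ everywhere.

Assumption 2 holds, for example, for every nondegenerate normal distribution.

## 3. Identification

As in MPR, we treat the distribution of $\mathbf y$ given the pattern as observable. Let $P_{b,\nu}$ be the vector of outcome probabilities when the peer effect is $b$ and $\mathbf x$ has distribution $\nu$. The identified set is

$$\Theta_n=\{b\in\mathcal I:\ P_{b,\nu}=P_{\rho,\mu}\text{ for some probability distribution }\nu\text{ on }\mathbb R^d\}.$$

We say that $\rho$ is *point identified* if $\Theta_n=\{\rho\}$. Since choices can be discarded at random, $\Theta_{n+1}\subseteq\Theta_n$.

The pattern enters our rates through a single integer.

**Definition.** A *contrast of order $k$* is a vector polynomial $\mathbf w(b)=\mathbf w_0+b\mathbf w_1+\dots+b^k\mathbf w_k$ such that $\mathbf w(b)'\mathbf X_b=\mathbf 0$ for all $b$, and $\mathbf g(b)=\mathbf G'\mathbf w(b)$ is not identically zero. The *order* $\kappa$ of the pattern is the least order of a contrast, with $\kappa=\infty$ if there is none.

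Clearly $\kappa\ge1$. A contrast removes the fixed effects at the true value of the peer effect, since

$$\mathbf w(b)'\mathbf X_\rho\mathbf x=(\rho-b)\,\mathbf g(b)'\alpha. \tag{3.1}$$

Finding $\kappa$ requires only solving linear equations. Let $\mathbf W$ be the orthogonal projector which annihilates $\mathbf D$, and let $R=\operatorname{rank}[\mathbf{WJ},\mathbf{WG}]$. The rank condition of MPR is $R\ge N+1$.

**Lemma 1.**

1. *If $R\ge N+1$ then $\kappa\le N/(R-N)$. In particular, $\kappa=1$ if $R>3N/2$.*
2. *For the linear-in-means network, $\kappa$ is either $1$ or $\infty$.*
3. *If $\kappa=\infty$ then, for every $n$, $\Theta_n$ contains all but finitely many points of $\mathcal I$.*
4. *If $\kappa<\infty$, there is a contrast of order $\kappa$ with integer coefficients, and it satisfies $\mathbf g(b)\ne\mathbf 0$ for every real $b$.*

MPR report $N=1363$ and $R=2361$, $2678$ and $2683$ for their three networks, so each has order one. By part 3 we need only consider $\kappa<\infty$. From now on $\mathbf w$ denotes a fixed contrast as in part 4.

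Our first result characterises point identification.

**Proposition 1.** *Let $\kappa<\infty$ and let Assumption 1 hold.*

1. *If $\rho$ is irrational then, for every $n$, $\Theta_n$ contains an open interval around $\rho$.*
2. *If $\rho$ is rational then $\Theta_n=\{\rho\}$ for all large $n$.*
3. *If $\kappa=1$ and $\rho=p/q$ in lowest terms with $q\geq 1$, then $n\ge2\max\{|q\mathbf w_0+p\mathbf w_1|,|\mathbf w_1|\}$ suffices. The smallest identifying caseload lies between $cq$ and $Cq$, with constants depending only on the pattern and $\mathcal I$.*

The data reveal expectations of polynomials in the choice probabilities. When $\rho$ is rational, the restriction $\mathbf w(\rho)'\eta=0$ is a polynomial equation in these probabilities, and so it can be verified exactly. When $\rho$ is irrational it can only be approximated. The next two results determine how well.

**Proposition 2.** *Let $\kappa=1$.*

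1. *Under Assumption 1, for every $\rho$ and all large $n$, $\operatorname{diam}\Theta_n\le e^{-cn^2}$.*
2. *Under Assumption 2, if $\rho$ is irrational and not a Liouville number, then for all large $n$ the set $\Theta_n$ contains every $b$ with $|b-\rho|\le e^{-Cn^2}$.*

The condition in part 2 means that $|i+j\rho|\ge c|j|^{-C}$ for all integers $i$ and $j\ne0$. It holds for almost every number and for every irrational algebraic number.

**Proposition 3.** *Let $\kappa<\infty$. The following hold for all $\rho$ outside a Lebesgue null set which does not depend on the pattern or on $\mu$.*

1. *Under Assumption 1, for all large $n$, $\operatorname{diam}\Theta_n\le\exp(-cn^{1+1/\kappa})$.*
2. *Under Assumption 2, for every $\varepsilon>0$ and all large $n$, the set $\Theta_n$ contains every $b$ with $|b-\rho|\le\exp(-n^{1+1/\kappa+\varepsilon})$.*

A count explains the exponent. A contrast is a linear relation between the $\kappa+1$ quantities $\mathbf w_a'\eta$. The data reveal about $n^{\kappa+1}$ weighted moments of their exponentials. Under the model these quantities vary in only $\kappa$ dimensions, so there are about $n^{1+1/\kappa}$ moments per dimension. The propositions say that the logarithm of the precision is of this size.

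Two examples illustrate the results.

**Example 1: One mover.** Consider Example 1 of MPR, which uses the linear-in-means network and sets $\gamma_2=0$. Two individuals start in separate groups, and individual 2 joins individual 1 in the second period. Writing $\eta_{it}$ for the index, we have

$$\begin{aligned}\eta_{11}&=(1+\rho)\alpha_1+\gamma_1,&\eta_{21}&=(1+\rho)\alpha_2,\\ \eta_{12}&=\alpha_1+\rho(\alpha_1+\alpha_2)/2+\gamma_1,&\eta_{22}&=\alpha_2+\rho(\alpha_1+\alpha_2)/2+\gamma_1.\end{aligned}$$

The pattern has order one, because

$$2(\eta_{11}-\eta_{12})-b(\eta_{12}-\eta_{22})=(\rho-b)(\alpha_1-\alpha_2).$$

Let Assumption 1 hold. If $\rho=0.5$ then $4\eta_{11}-5\eta_{12}+\eta_{22}=0$, and $n=10$ gives point identification. If $\rho=0.51$, every integer relation between the indices is a multiple of $200\eta_{11}-251\eta_{12}+51\eta_{22}=0$. By Lemma 3 in the Appendix, $\Theta_{250}$ then contains an interval, whereas Proposition 1 gives $\Theta_{502}=\{0.51\}$.

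**Example 2: A cycle of moves.** Take $T=2$, the linear-in-others'-means network and a full set of group-period effects. There are $M\ge2$ groups with distinct sizes $N_1,\dots,N_M\ge2$. One member of each group $m$ moves to group $m+1$ (modulo $M$) and everyone else stays. We claim that $\kappa=M-1$.

Given a vector polynomial $\mathbf w(b)$, put $f_{it}=(1-b/(N_m-1))w_{it}(b)$ when $i$ is in group $m$ in period $t$. Then $\mathbf w(b)'\mathbf X_b\equiv\mathbf 0$ if and only if the $f_{it}$ sum to zero in every group-period and $f_{i1}+f_{i2}=0$ for every $i$. Comparing the two periods in each group shows that $f_{i1}$ is the same polynomial $f(b)$ for all movers. It vanishes at each of the $M$ points $N_m-1$.

If $f\equiv0$, only stayers receive weight, and $\mathbf J'\mathbf w\equiv\mathbf 0$. Since $b\,\mathbf g(b)=-\mathbf J'\mathbf w(b)$, this is not a contrast. Every contrast therefore has $\deg f\ge M$, and so has order at least $M-1$. Conversely, take $f=\prod_m(N_m-1-b)$ and offset it on one stayer in each group. This gives a polynomial of order $M-1$, and $\mathbf J'\mathbf w\not\equiv\mathbf 0$ because the sizes are distinct.

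The exponent in Proposition 3 is thus $M/(M-1)$. An exchange between two groups gives 2, a cycle through three gives $3/2$, and long cycles approach the exponential rate.

### 3.1. Unequal Caseloads and Random Patterns

If the caseloads differ across observations but lie between $n$ and $n'$, the identified set contains $\Theta_{n'}$ and is contained in $\Theta_n$. The rates are therefore unchanged when $n'/n$ is bounded.

If the pattern is random with finite support, and $\mu$ may depend on it freely, the identified set is the intersection of the sets for the separate patterns. Each of our lower bounds provides an interval centred at $\rho$. Hence, if the assumptions hold for each pattern, parts 1 and 2 of Proposition 1 and all of Propositions 2 and 3 apply with $\kappa$ equal to the smallest order in the support.

### 3.2. Estimation

Suppose that we observe $S$ independent draws of $\mathbf y$ from a given pattern, each with its own $\mathbf x$. Let $\widehat P$ be the vector of empirical frequencies. Let $(\widehat\rho,\widehat\nu)$ be any measurable choice which minimises $|\widehat P-P_{b,\nu}|_1$ over $b\in\mathcal I$ and $\nu$, to within $S^{-1/2}$.

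**Proposition 4.** *Let $\kappa<\infty$, let Assumption 1 hold and let $\rho$ lie outside the null set of Proposition 3. For all large $n$ and all $S$,*

$$\mathbb E|\widehat\rho-\rho|\le e^{Cn\log n}S^{-1/2}+\exp(-cn^{1+1/\kappa}). \tag{3.2}$$

*If $n=\lceil a(\log S)^{\kappa/(\kappa+1)}\rceil$ for a sufficiently large constant $a$, the right-hand side is $S^{-1/2+o(1)}$. If instead $n\le(\log S)^\theta$ with $0<\theta<\kappa/(\kappa+1)$, and Assumption 2 holds, then $\operatorname{diam}\Theta_n=S^{-o(1)}$.*

Larger caseloads can be subsampled to the stated size. The last statement shows that the exponent $\kappa/(\kappa+1)$ cannot be reduced, because below it the identified set does not shrink at any polynomial rate in $S$.

## 4. Conclusion

For a fixed pattern of finite order with rational weights, and heterogeneity with a density, finite caseloads point identify the peer effect in a logit only at rational values. At almost every other value the identified set shrinks superexponentially. Under Assumption 2, its exponent is determined by the order of the pattern.

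The rates are asymptotic and pointwise in $\rho$, and we have not optimised the constants. They therefore do not give the width of the identified set in a particular dataset. We have not treated covariates, transitory shocks shared by an individual's choices, or a single pattern of growing size.

## Appendix

**Proof of Lemma 1**

*Part 1.* Restrict $\mathbf w_0,\dots,\mathbf w_k$ to the column space of $[\mathbf{WJ},\mathbf{WG}]$, so that they annihilate $\mathbf D$. The identity $\mathbf w(b)'(\mathbf J+b\mathbf G)\equiv\mathbf 0$ imposes $(k+2)N$ linear equations on $(k+1)R$ unknowns. It has a nonzero solution for $k=\lfloor N/(R-N)\rfloor$. If $\mathbf g\equiv\mathbf 0$, each $\mathbf w_a=\mathbf W\mathbf w_a$ would be orthogonal to $\mathbf{WJ}$ and $\mathbf{WG}$, and hence zero. So the solution is a contrast.

*Part 2.* Let $\mathbf F$ be the orthogonal projector which averages within group-periods, so that $\mathbf G=\mathbf{FJ}$ and $\mathbf{FD}=\mathbf D$. Given any contrast, let $\mathbf v$ be its first coefficient with $\mathbf G'\mathbf v\ne\mathbf 0$. Equating coefficients gives $\mathbf J'\mathbf v=\mathbf 0$ and $\mathbf D'\mathbf v=\mathbf 0$. Since $(\mathbf I+b(\mathbf I-\mathbf F))(\mathbf I+b\mathbf F)=(1+b)\mathbf I$, the polynomial $\mathbf v+b(\mathbf I-\mathbf F)\mathbf v$ is a contrast, with $\mathbf g=\mathbf G'\mathbf v$.

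*Part 3.* The left null space of $\mathbf X_b$ over the field of rational functions in $b$ has a polynomial basis. If $\kappa=\infty$, each basis vector annihilates $\mathbf G$, and hence $[\mathbf J,\mathbf G,\mathbf D]$. So $\mathbf X_b$ and $[\mathbf J,\mathbf G,\mathbf D]$ have the same rank for all but finitely many $b$. For these $b$ the column space of $\mathbf X_b$ contains that of $\mathbf X_\rho$, and the distribution of $\eta$ can be reproduced.

*Part 4.* The equations $\mathbf w(b)'\mathbf X_b\equiv\mathbf 0$ for the coefficients are rational, so their solution space has an integer basis. At order $\kappa$, some basis element has $\mathbf g\not\equiv\mathbf 0$. If $\mathbf g(b_0)=\mathbf 0$, then $\mathbf w(b_0)$ annihilates $[\mathbf J,\mathbf G,\mathbf D]$. In that case $(\mathbf w(b)-\mathbf w(b_0))/(b-b_0)$ is a contrast of order $\kappa-1$, which is impossible. ∎

### Point identification

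An *exponential polynomial of degree $l$* is a function $Q(\eta)=\sum_{\mathbf v}c_{\mathbf v}e^{\mathbf v'\eta}$, where $\mathbf v$ ranges over integer vectors with $|\mathbf v|\le l$. Put $\|Q\|=\sum|c_{\mathbf v}|$ and

$$\omega(\eta)=\prod_{k=1}^K\Lambda(\eta_k)(1-\Lambda(\eta_k))\le e^{-|\eta|_1}.$$

We write $\mathbb E_{b,\nu}$ for the expectation when $\eta=\mathbf X_b\mathbf x$ and $\mathbf x\sim\nu$.

**Lemma 2.** *If $Q$ has degree $l$ and $2l\le n$, then*

$$\big|\mathbb E_{b,\nu}[\omega^lQ]-\mathbb E_{\rho,\mu}[\omega^lQ]\big|\le\|Q\|\,|P_{b,\nu}-P_{\rho,\mu}|_1.$$

*Proof.* We have $\omega^le^{\mathbf v'\eta}=\prod_k\Lambda(\eta_k)^{l+v_k}(1-\Lambda(\eta_k))^{l-v_k}$. This is the probability, given $\eta$, of a specified sequence of results for the first $2l$ choices in each row. The probability of that event given $\mathbf y$ is a known function with values in $[0,1]$. Take expectations and sum over $\mathbf v$. ∎

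Call two outcomes equivalent if they have the same value of $[\mathbf J,\mathbf G,\mathbf D]'\mathbf y$, and let $\mathcal Y$ contain one outcome from each class. Let $\mathbf p_b(\mathbf x)$ be the vector with entries

$$p_b(\mathbf y\mid\mathbf x)=e^{\mathbf y'\mathbf X_b\mathbf x}\prod_{k}\binom n{y_k}\big(1+e^{(\mathbf X_b\mathbf x)_k}\big)^{-n},\qquad\mathbf y\in\mathcal Y. \tag{A.1}$$

Define $\Gamma_b=\int\mathbf p_b\mathbf p_b'\,d\mu$ and $\mathbf r_b=\int(\mathbf p_\rho-\mathbf p_b)\,d\mu$. Let $\lambda_b$ be the smallest eigenvalue of $\Gamma_b$.

**Lemma 3.**

1. *If $b\in\mathcal I$ and $|\mathbf r_b|_2<\lambda_b$, then $b\in\Theta_n$.*
2. *Let Assumption 1 hold. If every integer vector $\mathbf v$ with $|\mathbf v|\le n$ and $\mathbf X_\rho'\mathbf v=\mathbf 0$ has $\mathbf G'\mathbf v=\mathbf 0$, then $\Theta_n$ contains an open interval around $\rho$.*

*Proof.* Put $d\nu=(1+\mathbf p_b'\Gamma_b^{-1}\mathbf r_b)\,d\mu$. This measure is positive because $|\mathbf p_b|_2\le1$, and it satisfies $\int\mathbf p_b\,d\nu=\int\mathbf p_\rho\,d\mu$. By (A.1), the ratio of the probabilities of equivalent outcomes depends on neither $b$ nor $\mathbf x$. The equality therefore extends to all outcomes, and summing over them shows that $\nu$ has mass one. This proves part 1.

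In part 2, the exponents $\mathbf X_\rho'\mathbf y$, $\mathbf y\in\mathcal Y$, are distinct. The entries of $\mathbf p_\rho$ are then linearly independent analytic functions. A nontrivial linear combination vanishes only on a null set, so $\lambda_\rho>0$. By dominated convergence, $\lambda_b\to\lambda_\rho$ and $\mathbf r_b\to\mathbf 0$ as $b\to\rho$. Now apply part 1. ∎

**Proof of Proposition 1**

If $\rho$ is irrational and $\mathbf v$ is an integer vector with $\mathbf J'\mathbf v+\rho\mathbf G'\mathbf v=\mathbf 0$, then $\mathbf G'\mathbf v=\mathbf 0$ because $\mathbf G$ is rational. Part 1 follows from Lemma 3.

For any integer vector $\mathbf v$, apply Lemma 2 to the nonnegative function $e^{\mathbf v'\eta}+e^{-\mathbf v'\eta}-2$. It shows that, when $n\ge2|\mathbf v|$, the distribution of $\mathbf y$ determines whether $\mathbf v'\eta=0$ almost surely.

Now let $\rho=p/q$, $\mathbf v=q^\kappa\mathbf w(\rho)$ and $n\ge2|\mathbf v|$. Suppose that $P_{b,\nu}=P_{\rho,\mu}$ with $b\ne\rho$. Since $\mathbf v'\eta=0$ under $(\rho,\mu)$, we have $\mathbf w(\rho)'\eta=0$ almost surely under $(b,\nu)$, where also $\mathbf w(b)'\eta=0$. Define the polynomial $\mathbf u(b)=(\mathbf w(b)-\mathbf w(\rho))/(b-\rho)$. Then

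$$\mathbf u(b)'\eta=0\quad\text{almost surely under }(b,\nu). \tag{A.2}$$

Under $(\rho,\mu)$, equation (3.1) gives $\mathbf u(b)'\eta=-\mathbf g(b)'\alpha$ for every $b$, including $b=\rho$ by continuity. This is almost surely nonzero, by Lemma 1 and Assumption 1. If $\kappa=1$ then $\mathbf u=\mathbf w_1$, and we have a contradiction once $n\ge2|\mathbf w_1|$. Since $|p|\le Cq$, this proves the upper bounds in part 3.

For general $\kappa$, suppose that such pairs $(b_n,\nu_n)$ exist for arbitrarily large $n$. Pass to a subsequence with $b_n\to b_*$. Under $(b_n,\nu_n)$, the vector $(\Lambda(\eta_k))_k$ has the true mixed moments up to order $n$ in each coordinate. It therefore converges in distribution on $[0,1]^K$ to its true law. That law is concentrated on the open cube, so $\eta$ also converges in distribution. By (A.2), $\mathbf u(b_*)'\eta=0$ almost surely under $(\rho,\mu)$. This contradiction proves part 2.

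Finally, suppose that $\Theta_n=\{p/q\}$. By Lemma 3 there is an integer vector $\mathbf v$ with $|\mathbf v|\le n$, $q\mathbf J'\mathbf v=-p\mathbf G'\mathbf v$ and $\mathbf G'\mathbf v\ne\mathbf 0$. Let $\ell$ be a common denominator of the entries of $\mathbf G$. Then $q$ divides every entry of $\ell\mathbf G'\mathbf v$, so $q\le Cn$. ∎

### A moment inequality

The next lemma constructs a function with an observable expectation, which is very small whenever the peer effect equals $b$. For $m\in\mathbb Z^\kappa$, put $\zeta_m(b)=\exp(2\pi\mathrm i\sum_{a=1}^\kappa m_ab^a)$.

**Lemma 4.** *Let $\kappa<\infty$ and let Assumption 1 hold. For all large $n$ there are integers $H$ and $l$ with $(2H+1)^\kappa\le n$ and $4l\le n$, and exponential polynomials $Q_b\ge0$ of degree $2l$, such that $V_b=\omega^{2l}Q_b$ satisfies the following for all $b\in\mathcal I$ and all $\mathbf x$.*

*(a)* $\displaystyle\mathbb E_{\rho,\mu}V_b\ge e^{-Cn}\prod_{|m|\le H}\big((b-\rho)^2+|1-\zeta_m(b)|^2\big)$.

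*(b)* $V_b(\mathbf X_b\mathbf x)\le\exp(-cn^{1+1/\kappa})$.

*(c) If $\kappa=1$, then* $\displaystyle V_b(\mathbf X_b\mathbf x)\le e^{-cn^2}\prod_{0<|m|\le H}|1-\zeta_m(b)|^2$.

*(d)* $\|Q_b-Q_\rho\|\le e^{Cn}|b-\rho|$.

*Proof.* Write

$$\xi_a=\mathbf w_a'\eta,\qquad\xi=(\xi_1,\dots,\xi_\kappa)',\qquad\tau=(b,\dots,b^\kappa)',\qquad\delta=\mathbf w(b)'\eta=\xi_0+\tau'\xi.$$

For an integer $H\ge2$, put $L=(2H+1)^\kappa$ and

$$A(z)=\prod_{|m|\le H}(z-\zeta_m)=\sum_{j=0}^La_jz^j.$$

The roots are closed under conjugation, so the $a_j$ are real. Also $\sum|a_j|\le2^L$.

Let $\phi$ be the density of the sum of $LH$ independent vectors, each uniform on $[-1/H,1/H]^\kappa$. It is supported on $[-L,L]^\kappa$, and

$$\Phi(z)=\int\phi(s)e^{s'z}ds=\prod_{a=1}^\kappa\left(\frac{\sinh(z_a/H)}{z_a/H}\right)^{LH}.$$

We have $\Phi(\xi)\ge1$. Since $|\sinh z/z|\le e^{|\operatorname{Re}z|}\min\{1,1/|z|\}$, we also have

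$$|\Phi(\xi-2\pi\mathrm im)|\le e^{L|\xi|_1}\prod_a\beta(m_a),\qquad\beta(j)=\min\Big\{1,\Big(\frac H{2\pi|j|}\Big)^{LH}\Big\}, \tag{A.3}$$

with $\beta(0)=1$. For $u\in[0,1]^\kappa$, define

$$\Psi_u(\eta)=\sum_{j=0}^L\sum_{v\in\mathbb Z^\kappa}a_j\,\phi(v+u-j\tau)\,e^{j\xi_0+v'\xi},\qquad Q_b=\int_{[0,1]^\kappa}\Psi_u^2\,du.$$

Only terms with $|v|\le CL$ are nonzero. We can therefore choose an integer $C_0$, depending only on $\mathbf w$ and $\mathcal I$, such that $\Psi_u$ has degree $l=C_0L$ and $(L+1)|\xi|_1\le l|\eta|_1$ for all $\eta$. Take $H$ to be the largest integer for which $4l\le n$. Then $cn\le L\le n$ and $LH\ge cn^{1+1/\kappa}$.

Observe that $e^{u'\xi}e^{j\xi_0+v'\xi}=e^{j\delta}e^{(v+u-j\tau)'\xi}$. The function $s\mapsto\phi(s)e^{s'\xi}$ is continuous with compact support, and its Fourier transform is summable over the integer lattice by (A.3). Poisson summation over $v$ therefore gives

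$$e^{u'\xi}\Psi_u(\eta)=\sum_{m\in\mathbb Z^\kappa}e^{2\pi\mathrm im'u}\,\Phi(\xi-2\pi\mathrm im)\,A(e^\delta\zeta_{-m}). \tag{A.4}$$

*Part (a).* Integrating (A.4) over $u$ leaves only the term $\Phi(\xi)A(e^\delta)$. By the Cauchy–Schwarz inequality, $Q_b\ge e^{-2|\xi|_1}A(e^\delta)^2$. For $|\zeta|=1$,

$$|e^\delta-\zeta|^2=e^\delta\big(4\sinh^2(\delta/2)+|1-\zeta|^2\big)\ge e^\delta\big(\delta^2+|1-\zeta|^2\big).$$

Hence

$$V_b\ge\omega^{2l}e^{-2|\xi|_1+L\delta}\prod_{|m|\le H}\big(\delta^2+|1-\zeta_m|^2\big). \tag{A.5}$$

Under $(\rho,\mu)$ we have $\delta=(\rho-b)\mathbf g(b)'\alpha$. Choose a ball of $\mu$-probability at least $3/4$. By Lemma 1, $|\mathbf g(b)|$ is bounded away from zero on $\mathcal I$. The part of the ball on which $|\mathbf g(b)'\alpha|<c$ thus has Lebesgue measure $O(c)$, uniformly in $b$. By Assumption 1, its probability is at most $1/4$ when $c$ is small.

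On the rest of the ball, which has probability at least $1/2$, we have $|\delta|\ge c|b-\rho|$, and the factor before the product in (A.5) is at least $e^{-Cn}$. The product has $L\le n$ factors, so (a) follows.

*Part (b).* If $\eta=\mathbf X_b\mathbf x$ then $\delta=0$, and the terms of (A.4) with $|m|\le H$ vanish. Using (A.3) and $\omega^l\le e^{-(L+1)|\xi|_1}$, we obtain

$$V_b(\mathbf X_b\mathbf x)^{1/2}\le\sum_{|m|>H}|A(\zeta_m)|\prod_a\beta(m_a). \tag{A.6}$$

Since $\sum_{j>H}(H/j)^2\le H$, we have $\sum_{|j|>H}\beta(j)\le2H(2\pi)^{-LH}$ and $\sum_j\beta(j)\le4H+1$. Also $|A(\zeta_m)|\le2^L$. The right-hand side of (A.6) is therefore at most $e^{Cn-LH}$, which gives (b).

*Part (c).* Let $\kappa=1$, $\zeta=\zeta_1$ and $\Pi=\prod_{j=1}^H|1-\zeta^j|^2$. For $k\ge H$, the Gaussian binomial coefficient $\binom kH_z$ is a polynomial in $z$ whose coefficients are nonnegative and sum to $\binom kH$. It satisfies

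$$\prod_{j=k-H+1}^k(1-z^j)=\binom kH_z\,\prod_{j=1}^H(1-z^j).$$

For $m>H$, apply this with $k=m-1$ and $k=m+H$ to get

$$|A(\zeta^{\pm m})|=\prod_{j=m-H}^{m+H}|1-\zeta^j|\le2\binom{m-1}H\binom{m+H}H\Pi\le2\Big(\frac{2em}H\Big)^{2H}\Pi.$$

Since $(L-2)H\ge2$, the right-hand side of (A.6) is at most

$$4\Pi\,(2e)^{2H}(2\pi)^{-LH}\sum_{m>H}(H/m)^{(L-2)H}\le\Pi\,e^{Cn-LH}.$$

The product in (c) equals $\Pi^2$, so squaring gives (c).

*Part (d).* The $a_j$ and their derivatives in $b$ are bounded by $e^{Cn}$. The density $\phi$ is a convolution of a product of triangular densities with a probability measure, so its maximum and its Lipschitz constant are at most $CH^{\kappa+1}$. The sum defining $\Psi_u$ has at most $n^C$ terms. The coefficients of $\Psi_u$, and hence those of $Q_b$, are thus bounded and Lipschitz in $b$ with constants $e^{Cn}$. Since $Q_b$ has at most $n^C$ coefficients, (d) follows. ∎

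### An eigenvalue bound

Let $\ell$ be a common denominator of the entries of $\mathbf G$. For an integer vector $\mathbf v$ with $|\mathbf v|\le n$, each entry of $\mathbf X_b'\mathbf v$ has the form $(i+jb)/\ell$. Here $i$ and $j$ are integers with $|i|,|j|\le Z$, and $Z$ is a fixed integer multiple of $n$. Choose $h=c/n$ such that $h|i+jb|/\ell\le1$ for all such $i,j$ and all $b\in\mathcal I$. Write $\mathbf s_{\mathbf y}=\mathbf X_b'\mathbf y$.

**Lemma 5.** *Let Assumption 2 hold, and let $b\in\mathcal I$ and $B\ge n$. Suppose that $U$ is a polynomial of degree at most $B$ with $U(1)=1$, that the absolute values of its coefficients sum to at most $e^{C_1B}$, and that*

$$\sum_{\mathbf z\in\mathcal Y\setminus\{\mathbf y\}}\ \prod_{k=1}^d\big|U\big(e^{h(\mathbf s_{\mathbf z}-\mathbf s_{\mathbf y})_k}\big)\big|\le\frac12\qquad\text{for all }\mathbf y\in\mathcal Y. \tag{A.7}$$

*There is a constant $C$, depending on $C_1$ but not otherwise on $U$ or $B$, such that $b\in\Theta_n$ if $|b-\rho|\le\exp(-C(B+B^2/n^2))$.*

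*Proof.* Consider $f(\mathbf x)=\sum_{\mathbf y\in\mathcal Y}c_{\mathbf y}e^{\mathbf s_{\mathbf y}'\mathbf x}$ with coefficient vector $\mathbf c$. Expand $\prod_kU(z_k)=\sum_mU_mz^m$, where $m$ ranges over $\{0,\dots,\deg U\}^d$. For $\mathbf x\in[0,1]^d$, choose $\mathbf y$ to maximise $|c_{\mathbf y}|e^{\mathbf s_{\mathbf y}'\mathbf x}$. Then

$$\sum_mU_me^{-h\mathbf s_{\mathbf y}'m}f(\mathbf x+hm)=\sum_{\mathbf z\in\mathcal Y}c_{\mathbf z}e^{\mathbf s_{\mathbf z}'\mathbf x}\prod_kU\big(e^{h(\mathbf s_{\mathbf z}-\mathbf s_{\mathbf y})_k}\big).$$

By (A.7), the right-hand side has absolute value at least $\frac12|c_{\mathbf y}|e^{\mathbf s_{\mathbf y}'\mathbf x}\ge e^{-Cn}|\mathbf c|$. The left-hand side has absolute value at most $e^{CB}\max_m|f(\mathbf x+hm)|$. Hence $\sum_mf(\mathbf x+hm)^2\ge e^{-CB}|\mathbf c|^2$. Integrating over $\mathbf x\in[0,1]^d$, and using $|\mathcal Y|\le(n+1)^K$, gives

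$$\int_{[0,1+hB]^d}f^2\,d\mathbf x\ge e^{-CB}|\mathbf c|_2^2.$$

On this cube $|\mathbf x|\le CB/n$. The density of $\mu$ is therefore at least $\exp(-CB^2/n^2)$ there, and $\prod_k(1+e^{(\mathbf X_b\mathbf x)_k})^{-n}\ge e^{-CB}$. The binomial coefficients in (A.1) are at least one, so

$$\lambda_b\ge\exp\big(-C(B+B^2/n^2)\big).$$

On the other hand, $|\partial_b\log p_b(\mathbf y\mid\mathbf x)|\le n|\mathbf G\alpha|_1$. Since $\mu$ has a finite mean, $|\mathbf r_b|_2\le|\mathbf r_b|_1\le Cn|b-\rho|$. The result follows from Lemma 3. ∎

**Proof of Proposition 2**

*Part 1.* Let $P_{b,\nu}=P_{\rho,\mu}$ with $b\ne\rho$. By Lemma 2, $\mathbb E_{\rho,\mu}V_b=\mathbb E_{b,\nu}V_b$. Parts (a) and (c) of Lemma 4 then give

$$(b-\rho)^2\prod_{0<|m|\le H}\big((b-\rho)^2+|1-\zeta_m(b)|^2\big)\le e^{Cn-cn^2}\prod_{0<|m|\le H}|1-\zeta_m(b)|^2.$$

The product on the left is positive and is at least the product on the right. Hence $(b-\rho)^2\le e^{Cn-cn^2}$.

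*Part 2.* Let $n$ be large and $|b-\rho|\le e^{-n}$. By the condition on $\rho$, we have $|i+jb|\ge n^{-C}$ for all integer pairs $(i,j)\ne(0,0)$ with $|i|,|j|\le Z$. Taking the product over these pairs, define

$$U(z)=\prod_{(i,j)\ne(0,0)}\frac{z-e^{h(i+jb)/\ell}}{1-e^{h(i+jb)/\ell}},\qquad B=(2Z+1)^2.$$

For distinct $\mathbf y,\mathbf z\in\mathcal Y$, some entry of $\mathbf s_{\mathbf z}-\mathbf s_{\mathbf y}$ corresponds to a nonzero pair. Every term of (A.7) therefore vanishes.

The absolute coefficients of the numerator of $U$ sum to at most $(1+e)^B$. For the denominator, use $|1-e^u|\ge|u|/2$ for $|u|\le1$. Fix $j$ and arrange the $2Z+1$ numbers $|i+jb|$ in increasing order. The first is at least $n^{-C}$, or is omitted when $j=0$. The $k$th is at least $(k-1)/2$. The factors with this $j$ thus have a product of modulus at least

$$n^{-C}\,(2Z)!\,\Big(\frac h{4\ell}\Big)^{2Z+1}\ge e^{-Cn},$$

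where we used $(2Z)!\ge(2Z/e)^{2Z}$ and the fact that $hZ$ is constant. Multiplying over $j$, the denominator has modulus at least $e^{-Cn^2}$. Lemma 5 applies with $B$ of order $n^2$, and the claim follows. ∎

### Patterns of general order

We use two classical results.

*Sprindžuk's theorem* (Sprindžuk, 1969). For almost every real $\rho$, every $k\ge1$ and every $\varepsilon>0$, there is $c>0$ such that

$$|m_0+m_1\rho+\dots+m_k\rho^k|\ge c|m|^{-k-\varepsilon}\qquad\text{for all }m\in\mathbb Z^{k+1}\setminus\{0\}. \tag{A.8}$$

By Khintchine's transference principle (Cassels, 1957, Chapter V), such a $\rho$ also satisfies, for every $k$ and $\varepsilon$ and some $c>0$,

$$\max_{1\le a\le k}\operatorname{dist}(q\rho^a,\mathbb Z)\ge c|q|^{-1/k-\varepsilon}\qquad\text{for all integers }q\ne0. \tag{A.9}$$

The null set in Proposition 3 is the exceptional set of this theorem. We take $\rho$ outside it from now on. In particular, $\rho$ is transcendental.

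*Kronecker's reduction* (Gantmacher, 1959, Chapter XII). A pencil $\mathbf A_0+b\mathbf A_1$ with rational entries can be made block diagonal by multiplying it on both sides by constant invertible rational matrices. One block, possibly absent, has full column rank over the field of rational functions. Each of the others is a $k\times(k+1)$ block $\mathbf L_k$, which maps $(u_0,\dots,u_k)$ to $(u_{a+1}-bu_a)_{0\le a<k}$. The block $\mathbf L_0$ represents a zero column.

**Lemma 6.** *Let $\kappa<\infty$ and let Assumption 1 hold. For all large $n$, all $b\in\mathcal I$ and all $\nu$,*

$$|b-\rho|\le e^{Cn\log n}\,|P_{b,\nu}-P_{\rho,\mu}|_1+\exp(-cn^{1+1/\kappa}).$$

*Proof.* For $0<|m|\le H$, (A.8) gives

$$n^{-C}\le|1-\zeta_m(\rho)|\le|1-\zeta_m(b)|+CH|b-\rho|.$$

Each factor with $m\ne0$ in Lemma 4(a) is therefore at least $n^{-C}$, and

$$\mathbb E_{\rho,\mu}V_b\ge e^{-Cn\log n}(b-\rho)^2.$$

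Put $\Delta=|P_{b,\nu}-P_{\rho,\mu}|_1$. Applying Lemma 2 to $Q_b-Q_\rho$, and using Lemma 4(d), gives

$$\mathbb E_{\rho,\mu}V_b\le\mathbb E_{\rho,\mu}V_\rho+\mathbb E_{b,\nu}[V_b-V_\rho]+e^{Cn}|b-\rho|\Delta.$$

By Lemma 4(b) and $V_\rho\ge0$, the two expectations on the right sum to at most $2\exp(-cn^{1+1/\kappa})$. For large $n$ we obtain

$$(b-\rho)^2\le e^{Cn\log n}\Delta\,|b-\rho|+\exp(-cn^{1+1/\kappa}).$$

Solving this quadratic inequality gives the claim. ∎

**Proof of Proposition 3**

Part 1 is Lemma 6 with $P_{b,\nu}=P_{\rho,\mu}$.

For part 2, we first show that

$$|\mathbf X_\rho'\mathbf v|\ge cn^{-1/\kappa-\varepsilon}\quad\text{for all integer }\mathbf v\text{ with }|\mathbf v|\le n\text{ and }[\mathbf J,\mathbf G,\mathbf D]'\mathbf v\ne\mathbf 0. \tag{A.10}$$

Apply Kronecker's reduction to $\mathbf X_b'$. A block $\mathbf L_k$ with $k\ge1$ has the null vector $(1,b,\dots,b^k)$, which is not annihilated by the coefficient of $b$ in the pencil. It therefore yields a contrast of order $k$, and so $k\ge\kappa$.

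After clearing denominators, $\mathbf v$ has integer coordinates of size at most $Cn$ in the new basis. They do not all belong to zero columns, so there are two cases.

* Some coordinate in the block of full column rank is nonzero. This block keeps its rank at the transcendental value $\rho$, so $|\mathbf X_\rho'\mathbf v|\ge c$.
* The coordinates $(u_0,\dots,u_k)$ in some block $\mathbf L_k$ with $k\ge\kappa$ are not all zero. Telescoping gives $|u_a-\rho^au_0|\le C|\mathbf X_\rho'\mathbf v|$ for $a\le k$. If $u_0=0$, this implies $|\mathbf X_\rho'\mathbf v|\ge c$. If $u_0\ne0$, apply (A.9) with $q=u_0$ and $\kappa$ in place of $k$.

This proves (A.10).

Now let $n$ be large and $|b-\rho|\le e^{-n}$. By (A.10), the points $\mathbf s_{\mathbf y}$, $\mathbf y\in\mathcal Y$, are at least $\sigma=cn^{-1/\kappa-\varepsilon}$ apart. Let $B_0$ be the smallest odd integer exceeding $8/(h\sigma)$, and define

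$$U_0(z)=\frac{\sin(B_0\arcsin u)}{B_0u},\qquad u=\frac{z-1}2.$$

Up to sign, the numerator is the Chebyshev polynomial of degree $B_0$ in $u$. So $U_0$ is a polynomial in $z$ with $U_0(1)=1$, and its absolute coefficients sum to at most $3^{B_0}$. For $z\in[e^{-1},e]$ we have $|U_0(z)|\le\min\{1,1/(B_0|u|)\}$. If also $|\log z|\ge h\sigma$, then $|u|\ge h\sigma/4$ and $|U_0(z)|\le1/2$.

Put $B_1=\lceil1+K\log_2(n+1)\rceil$, $U=U_0^{B_1}$ and $B=B_0B_1$. Each term in (A.7) is at most $2^{-B_1}$, and there are fewer than $(n+1)^K$ terms, so (A.7) holds. Moreover $n\le B\le Cn^{1+1/\kappa+\varepsilon}\log n$. Since $2/\kappa\le1+1/\kappa$,

$$B+B^2/n^2=o\big(n^{1+1/\kappa+3\varepsilon}\big).$$

As $\varepsilon$ is arbitrary, Lemma 5 gives part 2. ∎

**Proof of Proposition 4**

By the definition of the estimator and the triangle inequality,

$$|P_{\widehat\rho,\widehat\nu}-P_{\rho,\mu}|_1\le2|\widehat P-P_{\rho,\mu}|_1+S^{-1/2}.$$

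There are $(n+1)^K$ outcomes, so the Cauchy–Schwarz inequality gives $\mathbb E|\widehat P-P_{\rho,\mu}|_1\le(n+1)^{K/2}S^{-1/2}$. Lemma 6 then yields (3.2).

For $n=\lceil a(\log S)^{\kappa/(\kappa+1)}\rceil$ we have $n\log n=o(\log S)$. The second term of (3.2) is at most $S^{-1/2}$ once $ca^{1+1/\kappa}\ge1/2$.

Finally, let $n\le(\log S)^\theta$ and put $n'=\lceil(\log S)^\theta\rceil$, so that $\Theta_n\supseteq\Theta_{n'}$. For small enough $\varepsilon$, we have $(n')^{1+1/\kappa+\varepsilon}=o(\log S)$. Part 2 of Proposition 3 and the boundedness of $\mathcal I$ give $\operatorname{diam}\Theta_n=S^{-o(1)}$. ∎
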